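# Mean-Field Bayesian Factor Analysis with a Free Factor Covariance: Asymptotically Exact Covariance Bands for High-Dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational inference makes Bayesian factor analysis fast, but its credible intervals are widely expected to be too narrow. We show that, for the covariance matrix, no correction is needed when the factor covariance is left free and each loading row forms one variational block. We consider a correctly specified Gaussian model with $n$ subjects, $p$ variables and a fixed, known number of pervasive factors. The factor covariance has an inverse-Wishart prior. The loading priors are smooth and light-tailed, and may be built from the same data. If $\log^3(np)=o(\min\{n,p\})$, the mean-field posterior satisfies a Bernstein–von Mises theorem jointly for all entries of the covariance. It agrees to first order with the exact posterior and is centered at the maximum-likelihood estimator that observes the factor scores. Its simultaneous credible band has asymptotically exact frequentist coverage. The same conclusions hold after $\lceil\log n\rceil$ sweeps of coordinate ascent from principal components.

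A free factor covariance is necessary. If it is fixed, diagonal or a correlation matrix, no approximation with independent loading rows has this Gaussian limit. Under such restrictions, and for smooth light-tailed loading priors without a continuous linear symmetry, even the exact posterior misses the parametric rate at some truths once $p\gg\sqrt n$.

## 1 Introduction

Factor analysis represents the covariance of many variables as $\Omega=\Lambda\Phi\Lambda^\top+\Psi$, with loadings $\Lambda$, factor covariance $\Phi$ and diagonal residual covariance $\Psi$. In omics and imaging, the variables often outnumber the subjects and posterior sampling is slow. The posterior is then commonly replaced by a mean-field approximation. We ask whether the resulting credible statements about $\Omega$ can be trusted.

Existing theory suggests that they cannot. In fixed dimension, mean-field posteriors generally understate marginal variances (Wang and Blei, 2019). Chattopadhyay, Zhang and Dunson (2024) describe fast posterior approximation with valid coverage for a large covariance matrix as a key open problem. Their method, FABLE, fixes the scores at a spectral estimate and inflates the variance of the loadings by a common constant. When $p\gg\sqrt n$, this constant can be tuned to give nominal coverage on average over the entries, or conservative coverage for each entry. Mauri and Dunson (2026) use a similar correction. The exact posterior can also misbehave: Ma and Liu (2022) show that independent diffuse priors inflate the loadings in high dimensions.

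Our starting point is graph-guided Bayesian factor analysis, or gg-BFA (Fan, Lin, Ye and Chen, 2026). It estimates communities of variables, centers the loading prior at the community mask, and fits a mean-field posterior to the same data. Since communities are correlated, it gives $\Phi$ an unrestricted inverse-Wishart prior. Its theory concerns a selection model with fixed loadings. With learned loadings, calibration is studied by simulation, and variational bagging (Fan, Ohn, Dunson and Lin, 2025) is offered as a partial repair. One empirical result points to the role of $\Phi$. On kidney expression data with $p>n$, the most flexible member, gg-BFA (mf), has held-out covariance error 0.25. Five Bayesian models with uncorrelated factors, fitted by sampling, all have errors above 0.5.

We make three contributions, for correctly specified Gaussian models with a fixed number of pervasive factors and $\log^3(np)=o(\min\{n,p\})$.

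First, with a free $\Phi$ and smooth light-tailed loading priors, the row-wise mean-field posterior is calibrated for the whole covariance matrix at once (Theorem 1 and Corollary 1). It needs no inflation, resampling or sample splitting. The community labels in the prior may be data-dependent and wrong. The guarantee holds for the output of an explicit algorithm, which need not have converged.

Second, we find the limit of the family actually used in gg-BFA (mf), which also factorizes within rows (Theorem 2). It is calibrated for covariances between large groups of variables. With three or more factors, it distorts the contribution of each row by an explicit matrix.

Third, the standard restrictions on $\Phi$ destroy the result. They do so for every approximation with independent rows (Theorem 3). For a broad class of non-Gaussian priors and $p\gg\sqrt n$, they also do so for the exact posterior at some truths (Theorem 4). This includes a diagonal $\Phi$, the device behind the random column scales of Ghosh and Dunson (2009).

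Related work has considered other targets. Bai and Li (2012) and Cui and Xu (2026) study high-dimensional likelihood estimators, and the latter also treat the plug-in posterior of the scores. In mixed models, variational accuracy is known to depend on the parameterization and the blocks (Tan and Nott, 2013; Goplerud, Papaspiliopoulos and Zanella, 2025). We know of no earlier proof of simultaneous coverage for an uncorrected mean-field posterior in a factor model.

Section 2 gives the model and the results, and Section 3 discusses their scope. The proofs are in the appendices.

## 2 Methods

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and largest-entry norms. Let $\langle H,\Omega\rangle=\operatorname{tr}(H^\top\Omega)$, and put
$$\ell=\log(np),\qquad m=\min\{n,p\}.$$

### 2.1 Probability model and priors

The rows of the $n\times p$ data matrix $X$ follow
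$$x_i\mid f_i\sim N_p(\Lambda f_i,\Psi),\qquad f_i\sim N_K(0,\Phi),\qquad \Psi=\operatorname{diag}(\psi_1,\dots,\psi_p),$$
independently over $i$. Let $F$ be the $n\times K$ score matrix. The loading rows $\lambda_j$ lie in an affine space $\mathcal A$ with direction space $\mathcal A_0$. We allow two choices: $\mathcal A=\mathbb R^K$, and the row-sum space $\mathcal A=\{\lambda:\mathbf 1^\top\lambda=1\}$ of gg-BFA, with $K\ge2$. Stars denote true values, so that $X=F_*\Lambda_*^\top+E$, and $P_*$ is the sampling law.

**Assumption (A) (Pervasive factors).** The data follow the model with the same fixed $K$ as the fitted model. For a constant $\kappa\ge1$, we have $\lambda_j^*\in\mathcal A$, $|\lambda_j^*|\le\kappa$ and $\Lambda_*^\top\Lambda_*/p\succeq I/\kappa$. The $\psi_j^*$ and the eigenvalues of $\Phi_*$ lie in $[1/\kappa,\kappa]$.

**Assumption (D) (Dimension).** $\ell^3/m\to0$.

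The priors are independent:
$$\Phi\sim\operatorname{IW}_K(\nu,sI),\qquad \psi_j\sim\operatorname{IG}(\alpha_0,\beta_0),\qquad \lambda_j\sim\pi_j,$$
with fixed $\nu>K-1$ and $s,\alpha_0,\beta_0>0$.

**Assumption (P) (Smooth, light-tailed loading priors).** Each $\pi_j$ is a positive density on $\mathcal A$ with a locally Lipschitz logarithm. For almost every $\lambda\in\mathcal A$ and every $\lambda'\in\mathcal A$,
$$|\nabla\log\pi_j(\lambda)|\le\kappa(1+|\lambda|),\qquad (\lambda-\lambda')^\top\nabla\log\pi_j(\lambda)\le\kappa(1+|\lambda'|^2)-|\lambda|/\kappa .$$
The $\pi_j$ may depend on $X$ in any measurable way. They are then plugged into Bayes' formula.

Gaussian densities and products of Laplace densities satisfy (P) if their centers are bounded and their scales are bounded above and below. So do their mixtures, because the score of a mixture is a convex combination of the component scores. In particular, (P) covers the prior of gg-BFA (mf). That prior assigns a label $h_j$ to variable $j$ and puts a fixed continuous spike-and-slab density on each cross-loading $\lambda_{jk}$, $k\ne h_j$. The constant $\kappa$ does not depend on the labels.

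### 2.2 Variational inference

The row-wise mean-field family consists of all products
$$q(F)\,q(\Phi)\prod_{j=1}^p q(\lambda_j)\,q(\psi_j).$$
Write $S_F=\mathbb E_qF^\top F$ and $\tau_j=\mathbb E_q\psi_j^{-1}$, and let $X_j$ be column $j$ of $X$. One *sweep* of coordinate ascent applies the standard updates in this order:
$$
\begin{aligned}
q(\Phi)&=\operatorname{IW}_K(\nu+n,\;sI+S_F),\\
q(\lambda_j)&\propto\pi_j(\lambda_j)\exp\{-\tfrac12\tau_j\,\mathbb E_{q(F)}|X_j-F\lambda_j|^2\},\\
q(\psi_j)&=\operatorname{IG}\bigl(\alpha_0+\tfrac n2,\;\beta_0+\tfrac12\mathbb E_q|X_j-F\lambda_j|^2\bigr),\\
q(f_i)&=N\Bigl(V_f\sum_j\tau_jx_{ij}\mathbb E_q\lambda_j,\;V_f\Bigr),\qquad V_f^{-1}=\mathbb E_q\Phi^{-1}+\sum_j\tau_j\mathbb E_q\lambda_j\lambda_j^\top .
\end{aligned}
$$
A sweep takes $O(np)$ operations and $O(p)$ integrals of dimension at most $K$. The integrals have closed forms for finite Gaussian mixtures.

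**Algorithm 1.**

1. Let $U^0$ hold the top $K$ left singular vectors of $X$.
2. If $\mathcal A=\mathbb R^K$, put $A^0=I$. In the row-sum case, let $\hat u$ minimize $|n^{-1/2}X^\top U^0u-\mathbf 1_p|$, and let $A^0$ be a multiple of an orthogonal matrix with $(A^0)^\top\hat u=\mathbf 1_K$.
3. Start from $F=\sqrt n\,U^0A^0$ and $\tau_j=1$, and run $\lceil\log n\rceil$ sweeps.

We write $Q_{\rm alg}$ for its output, $Q_{\rm mf}$ for any maximizer of the evidence lower bound (ELBO) over the family, and $Q_{\rm post}$ for the exact posterior.

### 2.3 The Gaussian reference

Our benchmark is the maximum-likelihood estimator that observes $F_*$. It is $\widehat\Omega=\widehat\Lambda\widehat\Phi\widehat\Lambda^\top+\widehat\Psi$, where
$$\widehat\Phi=F_*^\top F_*/n,\qquad \hat\lambda_j=\arg\min_{\lambda\in\mathcal A}|X_j-F_*\lambda|^2,\qquad \hat\psi_j=|X_j-F_*\hat\lambda_j|^2/n .$$
Let $\mu_j=\Phi_*^{1/2}\lambda_j^*$, and let $P_0$ be the orthogonal projector onto $\Phi_*^{1/2}\mathcal A_0$. Define a Gaussian $p\times p$ matrix by
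$$\mathbb G_{jl}=\mu_j^\top Z\mu_l+\sqrt{\psi_j^*}\,\mu_l^\top P_0z_j+\sqrt{\psi_l^*}\,\mu_j^\top P_0z_l+\sqrt2\,\psi_j^*g_j\mathbf 1\{j=l\}. \tag{1}$$
Here $z_j\sim N_K(0,I)$ and $g_j\sim N(0,1)$. The matrix $Z$ is symmetric, with $N(0,2)$ diagonal entries and $N(0,1)$ entries above the diagonal. All these variables are independent. The first term of (1) reflects uncertainty about the factor covariance, the next two the loading rows, and the last the residual variances.

### 2.4 Theoretical guarantees

**Theorem 1 (Bernstein–von Mises theorem for all entries).** *Assume (A), (D) and (P). There are a constant $C$, depending only on $K$, $\kappa$ and the hyperparameters, and events $\mathcal E_n$, not depending on the $\pi_j$, such that the following holds for large $n$. We have $P_*(\mathcal E_n)\ge1-1/n$. On $\mathcal E_n$, for each $Q\in\{Q_{\rm mf},Q_{\rm alg},Q_{\rm post}\}$, a draw $\Omega\sim Q$ can be coupled with $\mathbb G$ so that*
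$$\Pr\Bigl(\bigl\|\sqrt n(\Omega-\widehat\Omega)-\mathbb G\bigr\|_{\max}>\frac{C\ell}{\sqrt m}\Bigr)\le\frac1n. \tag{2}$$
*Under $P_*$, the matrix $\sqrt n(\widehat\Omega-\Omega_*)$ can be coupled with $\mathbb G$ with the same bound.*

Assumption (D) allows any $p$ with $p\gg\log^3n$ and $\log p=o(n^{1/3})$. Since the bound is uniform over priors, it also holds for the exact posterior under any mixture of product priors satisfying (P) with a common $\kappa$. An example is a joint posterior that puts an arbitrary prior on the community labels.

Call a sequence of symmetric matrices $H$ *regular* if $\sum_{j,l}|H_{jl}|\le1$ and $\operatorname{Var}\langle H,\mathbb G\rangle$ stays away from zero. For example, $\langle H,\Omega\rangle$ may be the covariance of two variables, or of two group averages, whose loading vectors have norms bounded below.

**Corollary 1 (Coverage).** *Under the conditions of Theorem 1, fix $\alpha\in(0,1)$ and let $Q$ be any of the three distributions.*

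*(a) For deterministic regular $H$, the equal-tailed $1-\alpha$ credible interval for $\langle H,\Omega\rangle$ covers $\langle H,\Omega_*\rangle$ with probability tending to $1-\alpha$.*

*(b) Let $\bar\Omega$ be the entrywise median of $Q$, and let $R_\alpha$ be the $1-\alpha$ quantile of $\|\Omega-\bar\Omega\|_{\max}$ under $Q$. Then $\sqrt n\|\bar\Omega-\widehat\Omega\|_{\max}\to0$ in probability, and*
$$P_*\bigl(|\Omega_{*,jl}-\bar\Omega_{jl}|\le R_\alpha\text{ for all }j,l\bigr)\to1-\alpha .$$

### 2.5 Factorization within rows

In the row-sum case, gg-BFA (mf) also requires $q(\lambda_j)=\prod_{k\ne h_j}q(\lambda_{jk})$. Its inclusion indicators can be optimized out, which leaves the mixture prior of Section 2.1. Let $Q_{\rm cw}$ maximize the ELBO over this coordinate-wise family. For each label $h$, let $\mathsf C_h$ be the correlation matrix of the factor contrasts $f_k-f_h$, $k\ne h$, computed from the fitted $S_F$.

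**Theorem 2 (Coordinate-wise limit).** *Assume (A), (D) and (P) in the row-sum case, with arbitrary labels $h_j$. On $\mathcal E_n$ there are $K\times(K-1)$ matrices $M_h$ with*
$$M_h^\top M_h=\mathsf C_h,\qquad \|M_h-P_0M_h\|\le C\sqrt{\ell/n},$$
*such that $Q_{\rm cw}$ satisfies (2) after $P_0z_j$ in (1) is replaced by $M_{h_j}z_j'$, with independent $z_j'\sim N_{K-1}(0,I)$. Moreover:*

*(a) Corollary 1(a) holds for $Q_{\rm cw}$ whenever $\max_j\sum_l|H_{jl}|\to0$.*

*(b) For at least $K-2$ of the $K$ labels, $\mathsf C_h$ has an eigenvalue at most $1/2$ and an eigenvalue at least $3/2$.*

Part (a) covers covariances between averages over large prespecified groups. In part (b), the correct row covariance $P_0$ has all nonzero eigenvalues equal to one. The factorization therefore at least halves the row variance in some direction, for all but at most two labels, however large the sample.

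### 2.6 Restrictions on the factor covariance

**Theorem 3 (Approximations with independent rows).** *Assume (A) and (D). Let $\mathcal S$ be a proper affine subspace of the symmetric $K\times K$ matrices. Let $Q_n$ be any distributions under which $\Phi\in\mathcal S$ and the rows $\lambda_j$ are independent. Suppose that $Q_n(\|\Omega-\Omega_*\|_{\max}\le C\sqrt{\ell/n})\to1$ for some $C$. Then there are regular $H_n$ and numbers $x_n$ with*
$$\sqrt n\,(\langle H_n,\Omega\rangle-x_n)\to0\quad\text{in }Q_n\text{-probability}.$$
*Consequently, no distributions with $\Phi\in\mathcal S$ and independent rows satisfy (2) along a sequence of data sets in $\mathcal E_n$.*

The theorem covers $\Phi=I$, correlation matrices and, for $K\ge2$, diagonal matrices. Inflating the variances of independent rows cannot restore the joint limit.

For the exact posterior, say that a density $\pi$ has *no continuous linear symmetry* if $\nabla\log\pi(\lambda)^\top H\lambda\equiv0$ forces $H=0$. This holds for every product of positive, twice continuously differentiable, non-Gaussian densities (Appendix C.3). Gaussian spike-and-slab priors are an example.

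**Theorem 4 (Exact posterior).** *Let $\mathcal A=\mathbb R^K$. Let the rows have a fixed common prior $\pi$ that is twice continuously differentiable, satisfies (P), and has no continuous linear symmetry. Let $\mathcal S$ be a relatively closed, Lebesgue-null set of positive-definite matrices. Then there are truths satisfying (A) and an $\varepsilon>0$ with the following property. If (D) holds and $p/\sqrt n\to\infty$, then for every prior on $(\Phi,\Psi)$ that is independent of $\Lambda$ and has $\Phi\in\mathcal S$,*
$$Q_{\rm post}\Bigl(\|\Omega-\Omega_*\|_{\max}\le\varepsilon,\ \ p^{-1}\|\Omega-\Omega_*\|_F\le\varepsilon\min\{p/n,1\}\Bigr)\to0$$
*in $P_*$-probability.*

With a free $\Phi$, Theorem 1 shows that the same event has posterior probability tending to one.

## 3 Discussion

In a model with unconstrained loadings, freeing $\Phi$ does not enlarge the set of covariance matrices, so the choice can look like a convention. The results show that it decides whether mean-field inference is calibrated. All entries of $\Omega$ share the error in the sample covariance of the scores. A free $\Phi$ holds this error in one small variational block. With $\Phi$ fixed, it must appear as a joint movement of all loading rows, which a product distribution cannot express. For gg-BFA (mf), the practical implication is to keep the inverse-Wishart prior and update each row jointly.

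The results have several limits. They concern $\Omega$, and make no coverage claim for $\Phi$ or $\Lambda$ separately, which the likelihood does not identify. The number of factors and the set of variables are given, the data have mean zero and are not standardized, and an imposed row-sum constraint must hold at the truth. The priors cannot sharpen with $n$ or contain point masses, so the members 2f and 2f+s of gg-BFA are excluded. A very narrow fixed spike is allowed, but the approximation may then need a large sample. Weak factors, growing $K$ and non-Gaussian scores remain to be studied.

---

**Appendix guide.** Appendix A describes the argument and states three lemmas. Appendix B proves them, together with Theorem 1, Corollary 1 and Theorem 2. Appendix C proves Theorems 3 and 4.

## Appendix A. Theory for a free factor covariance

### A.1 Overview of the argument

The scores and loadings are strongly dependent in the posterior along the transformations
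$$(F,\Lambda,\Phi)\mapsto(FT^{-\top},\Lambda T,T^{-1}\Phi T^{-\top}).$$
Mean-field inference loses this dependence, but $\Omega$ is invariant under these maps. We therefore use coordinates in which the scores are orthonormal.

A likelihood bound first locates the score space roughly. A change of variables, in the spirit of the group moves of Liu and Sabatti (2000), shows that the prior is nearly flat in our coordinates. One sweep then contracts the error of the score space. Its terms of order $1/p$ cancel, as they do for the likelihood estimator of Bai and Li (2012), and so $p\gg\sqrt n$ is unnecessary. The same calculation applies to coordinate ascent and to a stationary Gibbs sampler.

### A.2 Setting and notation

Constants $c,C>0$ depend only on $K$, $\kappa$ and the hyperparameters, and $O(\cdot)$ is uniform over indices. "With high probability" means with probability at least $1-C(np)^{-2}$. Put
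$$\eta=\sqrt{\ell/n},\qquad r=\eta(\eta+p^{-1/2}).$$
Then $\sqrt n\,r\le2\ell/\sqrt m$, and $\ell\eta\to0$ by (D).

**The data.** Let $A_*=\widehat\Phi^{1/2}$, $U_*=F_*A_*^{-1}/\sqrt n$ and $b_j^*=A_*\lambda_j^*$. Let $y_j$ and $\xi_j$ be the columns of $X/\sqrt n$ and $E/\sqrt n$. Write
$$y_j=U_*b_j^*+\xi_j=U_*a_j+w_j,\qquad a_j=U_*^\top y_j .$$
Put $N_{jl}=w_j^\top w_l-\psi_j^*\mathbf 1\{j=l\}$ and $t_j^*=b_j^*/(p\psi_j^*)$. The event $\mathcal E_n$ is defined by
$$\|\widehat\Phi-\Phi_*\|+\max_j|a_j-b_j^*|+\|N\|_{\max}\le C\eta,\qquad \|E\|^2\le C(n+p), \tag{3}$$
$$\max_j\Bigl|\sum_lN_{jl}t_l^*\Bigr|+\Bigl\|\sum_l(a_l-b_l^*)t_l^{*\top}\Bigr\|\le C\eta/\sqrt p . \tag{4}$$
It holds with high probability. Indeed, (3) consists of standard Gaussian bounds. For (4), condition on $F_*$. The columns of $\sum_{l\ne j}w_lt_l^{*\top}$ are centered Gaussian, independent of $w_j$, with covariance at most $CI/(np)$. The term $l=j$ is $O(\eta/p)$. The second sum has centered Gaussian entries of variance $O(1/(np))$. From now on we fix data in $\mathcal E_n$.

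**Frames.** Embed $\mathbb R^n$ in $\mathbb R^{n+K}$ by adding zeros. Represent a distribution $q(F)$, or a single matrix $F$, by
$$F^+=\begin{pmatrix}\mathbb EF\\ \{S_F-(\mathbb EF)^\top\mathbb EF\}^{1/2}\end{pmatrix}.$$
All such matrices used below have rank $K$. By polar decomposition, write $F^+=\sqrt n\,UA$, where $U^\top U=I$ and $U_*^\top U$ is symmetric and positive semidefinite. We call $(U,A)$ the *frame*. It satisfies
$$S_F=nA^\top A,\qquad \mathbb E_{q(F)}|X_j-F\lambda|^2=n|y_j-UA\lambda|^2 .$$
In this frame, put $b_j=A\lambda_j$ and $W=A^{-\top}\Phi A^{-1}$. Then
$$\Omega_{jl}=b_j^\top Wb_l+\psi_j\mathbf 1\{j=l\}. \tag{5}$$
In the row-sum case, let $u=A^{-\top}\mathbf 1$ and $u_*=A_*^{-\top}\mathbf 1$, so that $u^\top b_j=u_*^\top b_j^*=1$. Otherwise let $u=u_*=0$. The *error* of the frame is
$$d=\max_j|U^\top y_j-a_j|+|u-u_*| .$$
Let $\hat b_j$ be the Euclidean projection of $U^\top y_j$ onto $A\mathcal A$, and let $\rho_j=|y_j-U\hat b_j|^2$. For $b\in A\mathcal A$,
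$$|y_j-Ub|^2=\rho_j+|b-\hat b_j|^2. \tag{6}$$
In the frame $(U_*,A_*)$, these quantities are $b_j^\circ=A_*\hat\lambda_j$ and $\hat\psi_j$. They are smooth functions of $(U^\top y_j,u)$, since $|u_*|\asymp1$ in the row-sum case. Hence, for small $d$,
$$|\hat b_j-b_j^\circ|+|\rho_j-\hat\psi_j|\le Cd,\qquad |b_j^\circ-b_j^*|+|\hat\psi_j-\psi_j^*|\le C\eta. \tag{7}$$

### A.3 Localization and contraction

**Lemma A.1 (Localization).** *There is a constant $C_1$ such that $\|A^{-1}\|\le C_1$ and $d\le C(\ell/m)^{1/4}$ for the frames of $Q_{\rm mf}$, of $Q_{\rm cw}$ and of the start of Algorithm 1. The same holds with high probability for $F$ drawn from $Q_{\rm post}$.*

In the next two lemmas, the frame satisfies $\|A^{-1}\|\le2C_1$ and $d=o(1)$.

**Lemma A.2 (Parameter step).**

*(a) Draw $(\Lambda,\Psi,\Phi)$ from the posterior given $F$. With high probability,*
$$\|W-I\|+\max_j|b_j-\hat b_j|+\max_j|\psi_j-\rho_j|\le C\eta .$$

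*(b) Apply the first three variational updates, with incoming $\tau_j\ge1/(2\kappa)$. Then*
$$\mathbb EW^{-1}=I+O(1/n),\qquad v_j:=\mathbb E|b_j-\hat b_j|^2=O(1/n),\qquad \tau_j^{-1}=\rho_j+O(1/n).$$
*These bounds also hold for $Q_{\rm mf}$ and $Q_{\rm cw}$, with no condition on $\tau_j$.*

**Lemma A.3 (Score step).** *After either parameter step, update the scores, by a conditional posterior draw in case (a) and by the variational update in case (b). The new frame $(U',A')$ and its error $d'$ satisfy*
$$d'\le C(p^{-1}+\eta)d+Cr,\qquad \|A'A^{-1}-I\|\le C(d+\eta),$$
*with high probability in case (a).*

## Appendix B. Proofs for a free factor covariance

### B.1 Two tools

Let $\Pi$ project orthogonally onto $\mathcal A_0$, and put $T=I-\Pi/2$. Then $T$ maps $\mathcal A$ onto itself. Integrate the second inequality of (P), with $\lambda'=(I-\Pi)\lambda$, along the segment from $T\lambda$ to $\lambda$. This gives
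$$\pi_j(T\lambda)\ge c\,e^{c|\lambda|}\pi_j(\lambda). \tag{8}$$
Hence $\int e^{c|\lambda|}\pi_j\le C$, and a fixed ball carries half of the mass. By the first inequality of (P), $\pi_j$ is then bounded above and below on every fixed ball. Outside a fixed ball it decreases along the rays just used, so $\pi_j\le C$ everywhere.

The next lemma uses the standard synchronous coupling of diffusions; see Huggins and Zou (2017).

**Lemma B.1.** *Let $z$, of dimension at most $K$, have density proportional to $\exp\{-|z|^2/2+h(z)\}$. Suppose that $h$ is locally Lipschitz with $|\nabla h(z)|\le Cn^{-1/2}(1+|z|)$. Then $z$ can be coupled with a standard Gaussian $z'$ so that $|z-z'|\le C'\eta$ with probability at least $1-(np)^{-3}$.*

*Proof.* By mollification, assume that $h$ is smooth. Run
$$dz_t=\{-z_t+\nabla h(z_t)\}dt+\sqrt2\,dB_t,\qquad dz'_t=-z'_t\,dt+\sqrt2\,dB_t$$
with the same Brownian motion, each from its stationary law. Then
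$$z_t-z_t'=e^{-t}(z_0-z_0')+\int_0^te^{-(t-t')}\nabla h(z_{t'})\,dt' .$$
Letting $t\to\infty$ bounds the Wasserstein distance of order $k$ by
$$\mathcal W_k\le Cn^{-1/2}(1+\|z\|_{L^k})\le Cn^{-1/2}(C\sqrt k+\mathcal W_k).$$
Thus $\mathcal W_k\le C\sqrt{k/n}$. Take $k=3\ell$ and apply Markov's inequality. ∎

### B.2 Proof of Lemma A.1

*Step 1: the fitted signal.* Let $M$ have columns $m_j\in\mathbb R^{n+K}$, and define
$$\mathcal L(M)=-\Bigl(\alpha_0+\frac n2\Bigr)\sum_j\log\frac{2\beta_0/n+|y_j-m_j|^2}{2\beta_0/n+|\xi_j|^2}.$$
Up to a constant, $\mathcal L(F\Lambda^\top/\sqrt n)$ is the log-likelihood with $\Psi$ integrated out.

Suppose that $M$ has rank at most $K$. The vectors $\Delta_j=m_j-U_*b_j^*$ span a space of dimension at most $2K$. Let $s_j$ be the norm of the projection of $\xi_j$ onto this space. By (3), $|\xi_j|\asymp1$ and $\sum_js_j^2\le C(1+p/n)$. Also,
$$|y_j-m_j|^2\ge|\xi_j|^2-2s_j^2+|\Delta_j|^2/2 .$$
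If $s_j^2\le|\xi_j|^2/4$, the $j$th logarithm is at least $c\min\{|\Delta_j|^2,1\}-Cs_j^2$. There are at most $C(1+p/n)$ other indices, and each of their logarithms is at least $-C\ell$. Therefore
$$\mathcal L(M)\le-cn\sum_j\min\{|\Delta_j|^2,1\}+C(n+p)\ell. \tag{9}$$

Let $q_0$ draw $\Phi$ from its prior and, independently, draw $F$ and the free loading coordinates uniformly from cubes of side $(np)^{-2}$ around their true values. Its Kullback–Leibler divergence from the prior of $(F,\Lambda,\Phi)$ is at most $C(n+p)\ell$, because $\pi_j\ge c$ near $\lambda_j^*$ and $\|F_*\|_F^2\le Cn$. On its support, $|y_j-F\lambda_j/\sqrt n|^2=|\xi_j|^2+O((np)^{-2})$.

By Jensen's inequality, the prior mean of $e^{\mathcal L}$ is thus at least $e^{-C(n+p)\ell}$. With (9), this gives
$$\frac1p\sum_j\min\{|Ub_j-U_*b_j^*|^2,1\}\le\frac{C\ell}{m} \tag{10}$$
with posterior probability at least $1-e^{-(n+p)}$.

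For a variational distribution, optimize out the $q(\psi_j)$. Up to a constant, the ELBO becomes the expression $\mathcal L$ with $\mathbb E|y_j-Ub_j|^2$ in the numerators, minus a Kullback–Leibler divergence. It is therefore at most $\mathcal L(M)$ with $m_j=U\mathbb Eb_j$. Both families contain $q_0$. Comparing a maximizer with $q_0$ gives (10), with $\mathbb Eb_j$ in place of $b_j$.

*Step 2: the size of the loadings.* Consider the map
$$(F,\Lambda,\Phi)\mapsto(FT^{-1},\Lambda T,T^{-1}\Phi T^{-1}).$$
It preserves $F\Lambda^\top$ and the conditional model for $F$ given $\Phi$. Let $\mathcal R$ be its Jacobian times the ratio of the posterior densities at the image and at the original point. By (8) and $T^2\preceq I$,
$$\mathcal R=(\det T)^{p+\nu}\exp\Bigl[\frac s2\operatorname{tr}\{(I-T^2)\Phi^{-1}\}\Bigr]\prod_j\frac{\pi_j(T\lambda_j)}{\pi_j(\lambda_j)}\ge\exp\Bigl(c\sum_j|\lambda_j|-Cp\Bigr).$$
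The posterior mean of $\mathcal R$ is one. Hence $\sum_j|\lambda_j|\le Cp$ with posterior probability at least $1-e^{-p}$.

Both variational families are closed under this map, which changes the ELBO by $\mathbb E_q\log\mathcal R$. At a maximizer the change is at most zero, so $\sum_j|\mathbb E\lambda_j|\le Cp$.

*Step 3: the frame.* In the variational cases, read $b_j$ and $\lambda_j$ as their means. Put $\varepsilon_n=(\ell/m)^{1/4}$ and $\mathcal J=\{j:|Ub_j-U_*b_j^*|\le\varepsilon_n\}$. By (10), $\mathcal J$ omits $o(p)$ indices, so $p^{-1}\sum_{\mathcal J}b_j^*b_j^{*\top}\succeq cI$.

It follows that $\|(I-UU^\top)U_*\|\le C\varepsilon_n$, and our choice of $U$ gives $\|U-U_*\|\le C\varepsilon_n$. Thus $\max_j|U^\top y_j-a_j|\le C\varepsilon_n$, and $|b_j-b_j^*|\le C\varepsilon_n$ on $\mathcal J$. These $b_j$ are bounded and have a nondegenerate second moment, so
$$p^{-1}\sum_{j\in\mathcal J}|x^\top b_j|\ge c|x|\quad\text{for all }x.$$
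Taking for $x^\top$ the rows of $A^{-1}$ and using Step 2 gives $\|A^{-1}\|\le C$. Taking $x=u-u_*$, for which $x^\top b_j=u_*^\top(b_j^*-b_j)$, gives $|u-u_*|\le C\varepsilon_n$.

*Step 4: the starting value.* The $K$th singular value of $F_*\Lambda_*^\top$ is at least $c\sqrt{np}$, and $\|E\|\le C\sqrt{n+p}$. Wedin's perturbation bound gives $\|U-U_*\|\le C/\sqrt m$ for the starting frame. Hence $U^\top y_j=b_j^*+O(\sqrt{\ell/m})$. In the row-sum case, $u$ is the least-squares solution of $u^\top U^\top y_j=1$, $j\le p$. Therefore $u=u_*+O(\sqrt{\ell/m})$ and $\|A^{-1}\|=|u|/\sqrt K\le C$. ∎

### B.3 Proof of Lemma A.2

In both cases,
$$W\sim\operatorname{IW}_K(\nu+n,\;nI+sA^{-\top}A^{-1}), \tag{11}$$
which gives the claims about $W$.

(a) By (6), the density of $b_j$ given $F$ is proportional to
$$\pi_j(A^{-1}b)\,\bigl(\rho_j+2\beta_0/n+|b-\hat b_j|^2\bigr)^{-\alpha_0-n/2}.$$
The first factor is at most $C$ everywhere and at least $c$ on $|b-\hat b_j|\le1$. The density is therefore at most $C$ times a Student density with scale $O(n^{-1/2})$ and $n+O(1)$ degrees of freedom. So $\max_j|b_j-\hat b_j|\le C\eta$ with high probability. Given $b_j$,
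$$\psi_j=\frac{\beta_0+n(\rho_j+|b_j-\hat b_j|^2)/2}{\gamma_j},\qquad \gamma_j\sim\operatorname{Gamma}(\alpha_0+n/2,1). \tag{12}$$
Gamma concentration gives the bound on $\psi_j$.

(b) The row update is proportional to $\tilde\pi_j(\lambda)=\pi_j(\lambda)\exp(-n\tau_j|A\lambda-\hat b_j|^2/2)$. The point $\lambda'=A^{-1}\hat b_j$ is bounded. Integration by parts and (P) give
$$n\tau_jv_j=\dim\mathcal A+\mathbb E\{(\lambda-\lambda')^\top\nabla\log\pi_j(\lambda)\}\le C. \tag{13}$$
For $Q_{\rm cw}$, each coordinate has density proportional to $\exp(\mathbb E_{-k}\log\tilde\pi_j)$, where $\mathbb E_{-k}$ averages over the other coordinates. Integrating by parts in each coordinate and summing gives (13) again.

If $\tau_j\ge1/(2\kappa)$, then $v_j\le C/n$. The updated value is
$$\tau_j^{-1}=\frac{2\beta_0+n(\rho_j+v_j)}{2\alpha_0+n},$$
which then equals $\rho_j+O(1/n)$. At a maximizer, this equation and (13) hold with the same $\tau_j$. They imply $\tau_j^{-1}\le C+C/(n\tau_j)$. Hence $\tau_j\ge c$, and the same conclusions follow. ∎

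### B.4 Proof of Lemma A.3

In case (b), write $b_j$ for $\mathbb Eb_j$ and $\psi_j$ for $1/\tau_j$. Put
$$\delta=d+\eta,\qquad \omega=\delta(p^{-1}+\eta)+\eta/\sqrt p .$$
By Lemma A.2 and (7), $|b_j-b_j^*|+|\psi_j-\psi_j^*|\le C\delta$.

Let $V=A^{-\top}V_fA^{-1}$, where $V_f$ is the conditional or variational covariance of a score. In both cases,
$$V^{-1}=I+\sum_jb_jb_j^\top/\psi_j+O(\eta+p/n).$$
In particular $\|V\|\le C/p$. With $t_j=Vb_j/\psi_j$, the new scores satisfy
$$F'^{+}A^{-1}/\sqrt n=\sum_jy_jt_j^\top+\zeta .$$
In case (a), $\zeta$ has $n$ independent $N(0,V/n)$ rows. In case (b), it is supported on the $K$ added coordinates and $\zeta^\top\zeta=V$. In either case, with high probability in the first,
$$\|\zeta^\top\zeta-V\|+\|U_*^\top\zeta\|+\max_j|\zeta^\top w_j|\le C\eta/\sqrt p .$$

We have $t_j=pVt_j^*+O(\delta/p)$ and $\sum_j|t_j|\le C$. Using (3), (4) and the expression for $V^{-1}$, we obtain
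$$\sum_lN_{jl}t_l=O(\omega),\qquad \sum_l(a_l-b_l^*)t_l^\top=O(\omega),\qquad \sum_lb_lt_l^\top=I-V+O(\omega). \tag{14}$$

Decompose $\sum_jy_jt_j^\top+\zeta=U_*B+\Delta_0$, with $U_*^\top\Delta_0=0$. Put $J=\sum_j(b_j^*-b_j)t_j^\top=O(\delta)$. Then
$$B=I-V+J+O(\omega),\qquad \Delta_0=\sum_jw_jt_j^\top+(I-U_*U_*^\top)\zeta .$$
By (14),
$$\Delta_0^\top w_j=\psi_j^*t_j+O(\omega)=Vb_j+O(\omega)=Va_j+O(\omega),$$
$$\Delta_0^\top\Delta_0=\sum_j(\Delta_0^\top w_j)t_j^\top+\Delta_0^\top\zeta=V(I-V)+V+O(\omega)=I-(I-V)^2+O(\omega).$$
Both quantities are $O(p^{-1}+\omega)$, and $B^{-1}=(I-V)^{-1}+O(\delta)$. Hence $\Delta=\Delta_0B^{-1}$ satisfies
$$\Delta^\top w_j=(I-V)^{-1}Va_j+O(\omega),\qquad I+\Delta^\top\Delta=(I-V)^{-2}+O(\omega).$$

The new frame is
$$U'=(U_*+\Delta)(I+\Delta^\top\Delta)^{-1/2},\qquad A'=RA,\qquad R=(I+\Delta^\top\Delta)^{1/2}B=I+J+O(\omega).$$
This proves the bound on $A'A^{-1}$. The terms of order $1/p$ now cancel:
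$$U'^\top y_j=(I-V)\{a_j+(I-V)^{-1}Va_j\}+O(\omega)=a_j+O(\omega).$$

In the row-sum case, $u^\top b_j=u_*^\top b_j^*=1$ and (14) give
$$J^\top u_*=\sum_jt_jb_j^\top(u-u_*)=u-u_*+O(\omega).$$
Thus $R^\top u_*=u+O(\omega)$, and $u'=R^{-\top}u=u_*+O(\omega)$. So $d'\le C\omega\le C(p^{-1}+\eta)d+Cr$. ∎

### B.5 Proof of Theorem 1

*Step 1: the frame has error $O(r)$.* The maximizer $Q_{\rm mf}$ is a fixed point of a sweep. Lemmas A.1 and A.3 give $d\le o(1)d+Cr$, so $d\le Cr$.

For Algorithm 1, iterate Lemmas A.2 and A.3. For large $n$, the error after $t$ sweeps satisfies $d_t\le e^{-2t}d_0+Cr$. Over $\lceil\log n\rceil$ sweeps, $\sum_t(d_t+\eta)=o(1)$. By induction, therefore, $\|A^{-1}\|\le2C_1$ and $\tau_j\ge1/(2\kappa)$ throughout. The frames entering the last two sweeps have error $O(r)$.

For $Q_{\rm post}$, start at a posterior draw. Alternate conditional draws of $(\Lambda,\Psi,\Phi)$ and $F$ for $\lceil\log n\rceil$ steps. The same induction applies, with total failure probability $o(1/n)$. The last $F$ is still a posterior draw, and it has $d\le Cr$ and $\|A^{-1}\|\le2C_1$.

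*Step 2: coupling.* For $Q_{\rm post}$, generate the remaining parameters as follows. Draw an auxiliary $\Psi^0$ given $F$, then $\Lambda$ given $(F,\Psi^0)$, then $\Psi$ given $(F,\Lambda)$, and finally $\Phi$ given $F$. The result has the posterior law. Put $\tau_j=1/\psi_j^0$.

In all three cases, the rows are now conditionally independent with densities proportional to $\tilde\pi_j$, and $\tau_j^{-1}=\psi_j^*+O(\eta)$. By (P), the vector $\sqrt{n\tau_j}(b_j-\hat b_j)$ satisfies the hypothesis of Lemma B.1 on the space $A\mathcal A_0$. The projector onto this space is $P_0+O(\eta)$. Using (7), with high probability and for all $j$,
$$b_j=b_j^\circ+\sqrt{\psi_j^*/n}\,P_0z_j+O(r).$$

The residual variances have the form (12), with $v_j$ replacing $|b_j-\hat b_j|^2$ in the variational cases. The usual quantile coupling writes a gamma variable of shape $k\asymp n$ as $k+\sqrt k\,g+O(\ell)$, with $g$ standard Gaussian, outside an event of probability $O((np)^{-3})$. Apply it to (12), and to the diagonal of the Bartlett decomposition of (11). This gives
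$$\psi_j=\hat\psi_j+\sqrt{2/n}\,\psi_j^*g_j+O(r),\qquad W=I+Z/\sqrt n+O(r).$$
At each stage, the new Gaussian variables have their stated law conditionally on the earlier ones. They are therefore independent.

Substitute the three expansions into (5). Each Gaussian fluctuation is $O(\eta)$ with high probability, and $b_j^\circ=\mu_j+O(\eta)$. Also $\widehat\Omega_{jl}=b_j^{\circ\top}b_l^\circ+\hat\psi_j\mathbf 1\{j=l\}$. Since $\eta^2\le r$,
$$\|\Omega-\widehat\Omega-\mathbb G/\sqrt n\|_{\max}\le Cr,$$
which proves (2).

*Step 3: the sampling law.* Given $F_*$, the vectors $z_j=\sqrt{n/\psi_j^*}\,U_*^\top\xi_j$ are standard Gaussian, and $n|w_j|^2/\psi_j^*\sim\chi^2_{n-K}$. They are independent of one another and of $F_*$. With high probability,
$$b_j^\circ=b_j^*+\sqrt{\psi_j^*/n}\,P_0z_j+O(\eta^2),\qquad \hat\psi_j=|w_j|^2+O(\eta^2).$$
The same gamma and Wishart couplings give
$$|w_j|^2=\psi_j^*+\sqrt{2/n}\,\psi_j^*g_j+O(\eta^2),\qquad b_j^{*\top}b_l^*=\mu_j^\top(I+Z/\sqrt n)\mu_l+O(\eta^2).$$
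Expanding $\widehat\Omega_{jl}$ completes the proof. ∎

### B.6 Proof of Corollary 1

For (a), Theorem 1 gives the same centered, nondegenerate Gaussian approximation to $\sqrt n\langle H,\Omega-\widehat\Omega\rangle$ under $Q$ and to $\sqrt n\langle H,\Omega_*-\widehat\Omega\rangle$ under $P_*$. Coverage follows by comparing quantiles.

For (b), the entries of $\mathbb G$ are centered with bounded variances. So (2) gives $\sqrt n\|\bar\Omega-\widehat\Omega\|_{\max}\le C\ell/\sqrt m$. Both $\sqrt n\|\Omega-\bar\Omega\|_{\max}$ under $Q$ and $\sqrt n\|\Omega_*-\bar\Omega\|_{\max}$ under $P_*$ are thus within $C\ell/\sqrt m$ of a copy of $\|\mathbb G\|_{\max}$, with probability tending to one.

The independent terms $g_j$ give $\|\mathbb G\|_{\max}\ge c\sqrt{\log p}$ with probability tending to one. By a union bound, entries with standard deviation below a small constant $\sigma_0$ do not attain this maximum, again with probability tending to one.

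Nazarov's inequality states that the maximum of $k\ge2$ centered jointly Gaussian variables, each with standard deviation at least $\sigma_0$, lies in a given interval of length $\varepsilon$ with probability at most $C\varepsilon\sqrt{\log k}/\sigma_0$ (Chernozhukov, Chetverikov and Kato, 2017). Apply it to the remaining entries and their negatives. Since $\ell^{3/2}/\sqrt m\to0$, both distribution functions approach that of $\|\mathbb G\|_{\max}$ uniformly. The latter is continuous, which gives the coverage statement. ∎

### B.7 Proof of Theorem 2

Lemmas A.1–A.3 cover $Q_{\rm cw}$. Hence $d\le Cr$, $v_j\le C/n$ and $\mathbb E|\lambda_j|\le C$. Only the row coupling changes.

Integration by parts in each coordinate gives $\mathbb E\,x^\top\nabla\log\tilde\pi_j=0$ for all $x\in\mathcal A_0$. Take $x=A^{-1}(\mathbb Eb_j-\hat b_j)$. Then
$$n\tau_j|\mathbb Eb_j-\hat b_j|^2=x^\top\mathbb E\nabla\log\pi_j\le C|\mathbb Eb_j-\hat b_j|,$$
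so $\mathbb Eb_j=\hat b_j+O(1/n)$.

Let $h=h_j$, and let $e_k$ denote the coordinate vectors. Let $M_h$ have columns $A(e_k-e_h)/|A(e_k-e_h)|$, $k\ne h$. Then $M_h^\top M_h=\mathsf C_h$. The columns lie in $A\mathcal A_0$, whose projector is $P_0+O(\eta)$. Moreover,
$$b_j-\mathbb Eb_j=(n\tau_j)^{-1/2}M_h\tilde z,\qquad \tilde z_k=\sqrt{n\tau_j}\,|A(e_k-e_h)|\,(\lambda_{jk}-\mathbb E\lambda_{jk}).$$
The $\tilde z_k$ are independent and centered, with variances at most $n\tau_jv_j\le C$. Since $|A(e_k-e_h)|\ge c$, each has density proportional to $\exp\{-z^2/2+\theta z+\varphi(z)\}$, with $|\varphi'(z)|\le Cn^{-1/2}(1+|z|)$. Centering forces $\theta=-\mathbb E\varphi'=O(n^{-1/2})$. Lemma B.1 therefore applies to each coordinate, and the rest of Step 2 in Appendix B.5 is unchanged.

For (a), the row terms contribute variance at most $C\sum_j(\sum_l|H_{jl}|)^2\to0$ under either Gaussian limit. The other terms agree.

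For (b), take any three labels. The triangle formed by the corresponding points $Ae_k$ has an angle of at most $\pi/3$. At that vertex, $\mathsf C_h$ has an off-diagonal entry of at least $1/2$, and eigenvalue interlacing gives the two bounds. So at most two labels lack the property. ∎

## Appendix C. Proofs for a restricted factor covariance

### C.1 A stability lemma

We use a quantitative form of the row-deletion argument of Anderson and Rubin (1956). In this appendix, $A$ denotes the matrix in the following lemma.

**Lemma C.1.** *Assume (A), with $p$ large. There is a set $\mathcal I$ of $K$ indices with the following property. If $\|\Omega-\Omega_*\|_{\max}\le\varepsilon$ and $\varepsilon$ is small, then an invertible matrix $A$, determined by the rows of $\Lambda$ in $\mathcal I$, satisfies*
$$A^{-1}\lambda_j=\lambda_j^*+O(\varepsilon),\qquad A^\top\Phi A=\Phi_*+O(\varepsilon),\qquad \psi_j=\psi_j^*+O(\varepsilon)\quad\text{for all }j.$$

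*Proof.* Greedy selection under (A) gives three disjoint sets of $K$ rows of $\Lambda_*$, each with smallest singular value at least $c$. Put $L=\Lambda\Phi\Lambda^\top$. Any index $j$ is avoided by two of the sets, say $\mathcal I_1$ and $\mathcal I_2$. Since $L$ has rank at most $K$,
$$L_{jj}=L_{j\mathcal I_2}L_{\mathcal I_1\mathcal I_2}^{-1}L_{\mathcal I_1j}.$$
The right side uses only off-diagonal entries of $\Omega$, and the inverse is bounded. Hence $\|L-L_*\|_{\max}\le C\varepsilon$, which also controls $\psi_j$.

Let $\mathcal I$ be the first of the three sets, and put $A^\top=\Lambda_{*,\mathcal I}^{-1}\Lambda_{\mathcal I}$. The remaining claims follow from $\lambda_j^\top\Lambda_{\mathcal I}^{-1}=L_{j\mathcal I}L_{\mathcal I\mathcal I}^{-1}$ and $A^\top\Phi A=\Lambda_{*,\mathcal I}^{-1}L_{\mathcal I\mathcal I}\Lambda_{*,\mathcal I}^{-\top}$. ∎

### C.2 Proof of Theorem 3

Apply Lemma C.1 with $\varepsilon=C\eta$. By Fubini's theorem and independence of the rows, there is a fixed invertible $A_0$ such that
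$$\mathcal B=\{|A_0^{-1}\lambda_j-\lambda_j^*|\le C\eta\text{ for all }j\notin\mathcal I\}$$
has $Q_n$-probability tending to one. This is a product event, so the rows remain independent given $\mathcal B$.

Choose a $p\times K$ matrix $\Gamma$ with rows $O(1/p)$, vanishing on $\mathcal I$, such that $\Gamma^\top\Lambda_*=I$. Given $\mathcal B$, the matrix $B=\Gamma^\top\Lambda A_0^{-\top}$ is a sum of independent terms, each with range $O(\eta/p)$. Hence $B=\bar B+O_P(\eta/\sqrt p)$, for a constant matrix $\bar B=I+O(\eta)$.

With probability tending to one,
$$\Gamma^\top(\Omega-\Psi_*)\Gamma=BA_0^\top\Phi A_0B^\top+O(\eta/p).$$
The left side is bounded, and hence so is $A_0^\top\Phi A_0$. The left side is therefore within $O_P(\eta/\sqrt p)=o_P(n^{-1/2})$ of the proper affine subspace $\bar BA_0^\top\mathcal SA_0\bar B^\top$.

Let $H_0$ be a symmetric unit normal to this subspace, and take $H_n=c\,\Gamma H_0\Gamma^\top$. Then $\langle H_n,\Omega\rangle$ is constant up to $o_P(n^{-1/2})$. The term $Z$ in (1) alone makes $\operatorname{Var}\langle H_n,\mathbb G\rangle$ bounded below, so $H_n$ is regular.

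Finally, on $\mathcal E_n$ the bound (2) implies the assumed contraction, and it contradicts the degeneracy just proved. ∎

### C.3 Proof of Theorem 4

We first check the example before the theorem. For a product density with coordinate scores $\varphi_k$, suppose that $\sum_k\varphi_k(\lambda_k)(H\lambda)_k\equiv0$. A mixed derivative gives $\varphi_k'(\lambda_k)H_{kl}+\varphi_l'(\lambda_l)H_{lk}=0$ for $k\ne l$. No $\varphi_k'$ is constant, so $H$ is diagonal. Restricting to the axes gives $H=0$.

In the proof below, constants may also depend on $\pi$ and $\mathcal S$.

*Step 1: choosing the truth.* For a finitely supported probability measure $\sigma$ on $\mathbb R^K$, define
$$D(A,\sigma)=I+\int A^\top\nabla\log\pi(A\lambda)\,\lambda^\top\,d\sigma(\lambda).$$
The equation $D=0$ is the estimating equation of independent component analysis (Cardoso, 1998).

Consider measures with second moment at most one and mass at least $1/(2K)$ at each coordinate vector. At a zero of $D$, taking the trace and using (P) gives $\|A\|\le C$. Multiplying on the left by a unit vector $x^\top$ then gives $1\le C|Ax|$. So all zeros lie in a fixed compact set $\mathcal K$ of invertible matrices.

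For invertible $A$, the matrices $A^\top\nabla\log\pi(Av)v^\top$, $v\in\mathbb R^K$, span $\mathbb R^{K\times K}$, because $\pi$ has no continuous linear symmetry. By compactness, finitely many points $v_i$ suffice for all $A$ in a neighborhood of $\mathcal K$. For small positive weights $\theta_i$, put
$$\sigma_\theta=\frac12\delta_0+\frac1{2K}\sum_k\delta_{e_k}+\sum_i\theta_i(\delta_{v_i}-\delta_0).$$
The map $(\theta,A)\mapsto D(A,\sigma_\theta)$ is a $C^1$ submersion on this neighborhood. Its zero set is a manifold with the dimension of $\theta$. Sard's theorem, applied to the projection onto $\theta$, gives a measure $\sigma=\sigma_\theta$ for which all zeros of $D(\cdot,\sigma)$ are isolated. There are then finitely many, say $A_1,\dots,A_k$.

Choose $\Phi_*$ outside the null set $\bigcup_iA_i^\top\mathcal SA_i$. Choose rows $\lambda_j^*$ in the support of $\sigma$ whose empirical law tends to $\sigma$, and put $\Psi_*=I$. Then (A) holds.

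*Step 2: a move that increases the prior.* Let $\gamma=\min\{p/n,1\}$ and $t=\varepsilon\gamma$. Take a parameter in the event of the theorem. With $A$ from Lemma C.1, put $\lambda_j'=A^{-1}\lambda_j$ and $\Phi'=A^\top\Phi A$, and let $\sigma'$ be the empirical law of the $\lambda_j'$.

For $H_0\in\{-I,\pm e_ke_l^\top\}$, consider the move
$$\lambda_j\mapsto(I+t\Phi^{-1/2}H_0\Phi^{1/2})\lambda_j\quad\text{for all }j,$$
with $(\Phi,\Psi)$ fixed. It acts on $\lambda_j'$ as $I+tH'$, where $H'$ is $H_0$ conjugated by the well-conditioned matrix $\Phi^{1/2}A$. We claim that, for one of these moves, the change in log prior plus the log Jacobian is at least $ctp$.

If $\|A\|$ exceeds a large constant, take $H_0=-I$. Since $p^{-1}\sum_j|\lambda_j|\ge c\|A\|$, (P) gives a gain of at least $tp(c\|A\|-C)\ge tp$.

Otherwise, Taylor's formula gives the gain $tp\langle H',D(A,\sigma')\rangle+O(t^2p)$. It then suffices to show that $\|D(A,\sigma')\|\ge c$ for small $\varepsilon$ and large $p$. If this failed, a sequence with $\varepsilon\to0$ and $p\to\infty$ would have $A\to A_i$ for some $i$. Then $\Phi\to A_i^{-\top}\Phi_*A_i^{-1}$. This limit would lie in $\mathcal S$, contrary to the choice of $\Phi_*$.

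*Step 3: the cost in likelihood.* The move changes $\Omega$ in the same way as replacing $\Phi'$ by $(I+tH')^\top\Phi'(I+tH')$, with $(\Lambda',\Psi)$ fixed. Put $S=X^\top X/n$ and $\Gamma=\Psi^{-1}\Lambda'(\Lambda'^\top\Psi^{-1}\Lambda')^{-1}$, so that $\|\Gamma\|^2\le C/p$.

The statistics $\Gamma^\top x_i$ are sufficient for $\Phi'$. With the scores integrated out, the log-likelihood therefore depends on $\Phi'$ only through
$$-\frac n2\bigl\{\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}\Gamma^\top S\Gamma)\bigr\},\qquad \Sigma=\Gamma^\top\Omega\Gamma=\Phi'+\Gamma^\top\Psi\Gamma .$$
The matrix $\Sigma$ is well conditioned and changes by $O(t)$. The loss in log-likelihood is thus at most
$$Cnt\bigl\{\|\Gamma^\top(S-\Omega)\Gamma\|+t\bigr\}\le Cnt\bigl\{p^{-1}\|S-\Omega_*\|_F+2\varepsilon\gamma\bigr\}.$$
We have $p^{-1}\|S-\Omega_*\|_F=O_P(n^{-1/2})=o_P(\gamma)$ and $n\gamma\le p$. With $P_*$-probability tending to one, the loss is therefore at most $C\varepsilon tp$.

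Choose $\varepsilon$ small. At every point of the event, one of the $2K^2+1$ moves has posterior density ratio times Jacobian at least $e^{ctp/2}$. Given $(\Phi,\Psi)$, each move is a fixed linear bijection, so this product has conditional posterior mean one. By Markov's inequality, the event has posterior probability at most $(2K^2+1)e^{-ctp/2}$. This tends to zero because $tp=\varepsilon\min\{p^2/n,p\}\to\infty$. ∎
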